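# A local-to-global minimax theorem for upward functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:X\times Y\to\mathbf R$ be upper semicontinuous and finitely weakly downward on $X$, with compact upper level sets at one level below $\inf_Y\sup_X f$. We prove the minimax equality when the strict decrease in the upward condition is required only on one member at a time of a family of subsets of $X$. It suffices that any two points lie in a common member and that every compact set be covered by countably many members. For families of closed sets in an uncountable metric space with compact closed balls, these two covering conditions are also necessary for such a theorem.

## 1. Introduction

Throughout, $X$ is a nonempty topological space, $Y$ is a nonempty set and $f:X\times Y\to\mathbf R$. We look for conditions that give

$$\inf_Y\sup_X f(x,y)=\sup_X\inf_Y f(x,y).\tag{$*$}$$

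The left-hand side is denoted by $v$. For $B\subset Y$ and $r\in\mathbf R$ put

$$U^r(B)=\{x\in X: f(x,y)\ge r\text{ for all }y\in B\},\qquad U^r(y)=U^r(\{y\}).$$

Our compactness assumption is the following.

(T) Each $f(\cdot,y)$ is usc (upper semicontinuous), and there is a real $r_0<v$ such that $U^{r_0}(y)$ is compact for every $y\in Y$.

If all the sets $U^r(y)$ are closed and compact, then either (T) holds or $v=-\infty$, in which case $(*)$ is trivial. We shall refer to the following substitutes for concavity and convexity.

(I) Conditions in the variable $x$:

$(\mathrm{FD}_*)$ $f$ is *finitely weakly downward* on $X$ [5, 7]: given $x_1,x_2\in X$ and a finite $B\subset Y$, some $x_0\in X$ satisfies $f(x_0,y)\ge\min\{f(x_1,y),f(x_2,y)\}$ for all $y\in B$, with strict inequality whenever $f(x_1,y)\ne f(x_2,y)$.

$(\mathrm D_*)$ $f$ is *weakly downward* on $X$ [2]: the same holds with $B=Y$.

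$(\mathrm C_*)$ $U^r(B)$ is connected or empty for every real $r$ and every nonempty finite $B\subset Y$.

(II) Conditions in the variable $y$:

$(\mathcal K\mathrm U)$ For a family $\mathcal K$ of subsets of $X$, we call $f$ *$\mathcal K$-locally upward* on $Y$ if for each $\varepsilon>0$ there is $\delta>0$ with this property. Given $y_1,y_2\in Y$ and $K\in\mathcal K$, some $y_0\in Y$ satisfies

$$f(x,y_0)\le\max\{f(x,y_1),f(x,y_2)\}\quad\text{for all }x\in X,$$

and

$$f(x,y_0)\le\max\{f(x,y_1),f(x,y_2)\}-\delta\tag{1}$$

for all $x\in K$ with $|f(x,y_1)-f(x,y_2)|\ge\varepsilon$.

(U) $f$ is *upward* on $Y$ [10]: this is the case $\mathcal K=\{X\}$.

(CLU) $f$ is *compactly locally upward* on $Y$ [7]: this is the case where $\mathcal K$ consists of all compact sets.

$(\mathrm S^*)$ $Y$ is an interval space [13], so that any $y_1,y_2$ lie in an assigned connected set $[y_1,y_2]$, and $f(\cdot,y)\le\max\{f(\cdot,y_1),f(\cdot,y_2)\}$ for $y\in[y_1,y_2]$.

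For compact $X$ and usc functions $f(\cdot,y)$, Simons obtained $(*)$ from $(\mathrm C_*)$ and (U) in [9], and from (U) and its dual condition in [10]. Kindler [5] obtained it from $(\mathrm{FD}_*)$ and (U). Lin and Cheng assumed only that all level sets are compact (and closed). They proved $(*)$ under $(\mathrm{FD}_*)$ and (CLU) [7, Theorem 1], and under $(\mathrm{FD}_*)$ and $(\mathrm S^*)$ when each $f(x,\cdot)$ is lsc (lower semicontinuous) on intervals [7, Theorem 2]. Conditions expressed by means were studied by Kindler [4]. Abstract frameworks that unite quantitative and topological hypotheses are due to Simons [11] and to Oettli and Schläger [8]. For other developments see [1, 3, 6, 14].

When $X$ is compact, (CLU) is the same as (U): one $y_0$ must produce the same decrease on the whole space. This raises the question of which families $\mathcal K$ can replace the compact sets. The answer involves two conditions.

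(K1) Any two points of $X$ lie in a common member of $\mathcal K$.

(K2) Every nonempty closed compact subset of $X$ has a nonempty relatively open subset that is covered by countably many members of $\mathcal K$.

In particular, (K2) holds if each compact set is covered by countably many members.

Theorem 1 shows that, under (T) and either $(\mathrm{FD}_*)$ or $(\mathrm C_*)$, every family satisfying (K1) and (K2) will do. Moreover, $\delta$ may depend on $K$, and for closed $K$ it may depend arbitrarily on the point $x$. Thus it is enough to obtain the decrease (1) on a neighbourhood of each point and, separately, on each two-point set. The theorem contains Theorems 1 and 2 of [7], and it is stronger than they are even for compact $X$. We know of no earlier local-to-global principle of this kind for the upward condition.

Theorem 2 is the converse. For families of closed sets in an uncountable metric space with compact closed balls, (K1) and (K2) describe exactly those families for which the minimax theorem is true.

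## 2. Preliminaries

For $y_0,y_1,y_2\in Y$ and $\eta>0$ consider the inequality

$$f(x,y_0)\le\max\{f(x,y_1),f(x,y_2)\}+\eta\quad\text{for all }x\in X.\tag{2}$$

**Definition 1.** A set $K\subset X$ is *admissible* for $f$ if at least one of the following holds.

$(\mathrm U_K)$ For every $\varepsilon>0$ there is $\delta>0$ such that, for all $y_1,y_2\in Y$ and $\eta>0$, some $y_0\in Y$ satisfies (2), and satisfies (1) at every $x\in K$ for which

$$|f(x,y_1)-f(x,y_2)|\ge\varepsilon\quad\text{and}\quad\big|\max\{f(x,y_1),f(x,y_2)\}\big|\le1/\varepsilon .$$

$(\mathrm{PU}_K)$ $K$ is closed, and the preceding condition holds with a function $\delta:K\to(0,\infty)$ in place of the constant $\delta$. No regularity of this function is assumed.

$(\mathrm S_K)$ For all $y_1,y_2\in Y$ and $\eta>0$ there are a connected space $I$ and a map $\gamma:I\to Y$ such that $y_1,y_2\in\gamma(I)$, every $y_0\in\gamma(I)$ satisfies (2), and $f(x,\gamma(\cdot))$ is lsc for every $x\in K$.

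If $f$ is $\mathcal K$-locally upward, then every $K\in\mathcal K$ satisfies $(\mathrm U_K)$.

Condition (K2) is a form of scatteredness with respect to a class of sets. The first lemma uses the rank argument familiar from that setting; compare Telgársky [15].

**Lemma 1.** *Let $\mathcal K$ satisfy* (K2), *and let $\mathcal E$ be a nonempty family of nonempty closed compact subsets of $X$. Then there are $E\in\mathcal E$ and $K\in\mathcal K$ such that $K$ meets every member of $\mathcal E$ contained in $E$.*

**Proof.** Suppose not. Fix $Z_0\in\mathcal E$ and discard the members of $\mathcal E$ that are not contained in $Z_0$. Define closed sets $Z_\alpha$ by transfinite recursion. If $Z_\alpha\neq\emptyset$, choose a nonempty relatively open $O_\alpha\subset Z_\alpha$ covered by countably many members of $\mathcal K$, and put $Z_{\alpha+1}=Z_\alpha\setminus O_\alpha$. At limit ordinals take intersections. Eventually $Z_\alpha=\emptyset$.

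For $E\in\mathcal E$, the least $\beta$ with $E\cap Z_\beta=\emptyset$ is a successor, by compactness. Call its predecessor the rank of $E$. Choose $E$ of least rank $\alpha$. Then

$$E\cap Z_\alpha\subset O_\alpha\subset K_1\cup K_2\cup\cdots$$

for suitable $K_n\in\mathcal K$. By our supposition there are members $E\supset E_1\supset E_2\supset\cdots$ of $\mathcal E$ with $E_n\cap K_n=\emptyset$. Each $E_n$ meets $Z_\alpha$, since $\alpha$ is least. By compactness, some point lies in every $E_n\cap Z_\alpha$. This point belongs to $E\cap Z_\alpha$ but to no $K_n$, a contradiction. $\square$

Under (T), each $f(\cdot,y)$ attains its maximum. Hence $v$ is finite and $U^v(y)\ne\emptyset$ for all $y$. Also, $U^r(B)$ is closed and compact whenever $r\ge r_0$ and $B\neq\emptyset$.

The next lemma is a two-level version of [7, Lemma 2], proved by the same argument.

**Lemma 2.** *Assume* (T) *and either $(\mathrm{FD}_*)$ or $(\mathrm C_*)$. Let $C=U^t(B)$, where $t\ge r_0$ and $B\subset Y$ is finite and nonempty. Let $a,b\in Y$ and $s\in\mathbf R$. If*

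$$C\subset U^s(a)\cup U^s(b)\quad\text{and}\quad C\cap U^s(a)\cap U^s(b)=\emptyset,$$

*then $C\subset U^s(a)$ or $C\subset U^s(b)$.*

**Proof.** Otherwise $C_1=C\cap U^s(a)$ and $C_2=C\cap U^s(b)$ partition $C$ into two nonempty closed compact sets. This is impossible under $(\mathrm C_*)$.

Under $(\mathrm{FD}_*)$, let $x_1$ maximize $f(\cdot,b)$ on $C_1$ and let $x_2$ maximize $f(\cdot,a)$ on $C_2$. Then

$$f(x_2,a)<s\le f(x_1,a),\qquad f(x_1,b)<s\le f(x_2,b).$$

Apply $(\mathrm{FD}_*)$ to $x_1,x_2$ and $B\cup\{a,b\}$. We get $x_0\in C$ with $f(x_0,a)>f(x_2,a)$ and $f(x_0,b)>f(x_1,b)$. So $x_0$ lies in neither $C_2$ nor $C_1$, a contradiction. $\square$

For a finite, possibly empty, set $A\subset Y$ write $U_A^r(y)=U^r(A\cup\{y\})$.

**Definition 2.** Assume (T). An *$A$-split* is a triple $(a,b,s)\in Y\times Y\times[r_0,v)$ with $U_A^s(a)\cap U_A^s(b)=\emptyset$. A triple $(a',b',s')\in Y\times Y\times[s,v)$ *refines* it if

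$$\max\{f(x,a'),f(x,b')\}\le\max\{f(x,a),f(x,b)\}+s'-s\quad\text{for all }x\in X\tag{3}$$

and

$$U_A^{s'}(a')\subset U_A^s(a),\qquad U_A^{s'}(b')\subset U_A^s(b).\tag{4}$$

A refinement is again an $A$-split, and refinement is transitive. Raising the third entry to any value below $v$ gives a refinement. For every refinement and every $\varepsilon>0$,

$$x\in U_A^{s'+\varepsilon}(a')\ \Longrightarrow\ x\in U_A^{s+\varepsilon}(a)\ \text{ and }\ f(x,b)<s.\tag{5}$$

Indeed, such an $x$ lies in $U_A^s(a)$ by (4), so $f(x,b)<s$. Then (3) forces $f(x,a)\ge s+\varepsilon$.

The next lemma adapts two classical devices to a subset $K$: the repeated interpolation used in [16, 4, 9], and the connectedness argument for intervals (see [13]).

**Lemma 3.** *Assume* (T) *and either $(\mathrm{FD}_*)$ or $(\mathrm C_*)$. Let $K$ be admissible. Then every $A$-split $(a,b,s)$ has a refinement $(a',b',s')$ such that*

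$$K\cap U_A^{s'}(a')=\emptyset\quad\text{or}\quad K\cap U_A^{s'}(b')=\emptyset.$$

**Proof.** We begin with an observation valid for every $A$-split. Let $0<\eta<v-s$, and suppose that $f(\cdot,y)\le\max\{f(\cdot,a),f(\cdot,b)\}+\eta$. Lemma 2 applies to $C=U_A^{s+\eta}(y)$ and shows that

$$(y,b,s+\eta)\ \text{ or }\ (a,y,s+\eta)\ \text{ refines }(a,b,s).\tag{6}$$

(a) Suppose that $(\mathrm U_K)$ or $(\mathrm{PU}_K)$ holds. Let $M\geq v$ be a common upper bound of $f(\cdot,a)$ and $f(\cdot,b)$. Choose $\varepsilon>0$ with

$$s+2\varepsilon<v,\qquad [s,M+\varepsilon]\subset[-1/\varepsilon,1/\varepsilon].$$

Let $\delta(\cdot)$ be the corresponding function on $K$; it is constant under $(\mathrm U_K)$.

Put $s_n=s+(1-2^{-n})\varepsilon$ and $(a_0,b_0)=(a,b)$. Given the split $(a_n,b_n,s_n)$, let $z_n\in Y$ be supplied by Definition 1 for the pair $a_n,b_n$ and $\eta=s_{n+1}-s_n$. By (6), we obtain a refinement $(a_{n+1},b_{n+1},s_{n+1})$ by replacing one of $a_n,b_n$ with $z_n$. By symmetry we may assume that the first entry is replaced infinitely often. Let $N(n)$ be the number of its replacements in the first $n$ steps.

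By (5), the closed compact sets $P_n=U_A^{s_n+\varepsilon}(a_n)$ decrease. For $x\in K\cap P_{n+1}$, (5) and (3) give

$$f(x,b_n)<s_n,\qquad s_n+\varepsilon\le f(x,a_n)\le M+\varepsilon .$$

Hence $f(x,a_{n+1})\le f(x,a_n)-\delta(x)$ if the first entry is replaced at this step. Otherwise $a_{n+1}=a_n$. It follows that

$$s\le f(x,a_n)\le M-N(n)\delta(x)\quad\text{for all }x\in K\cap P_n.\tag{7}$$

If $\delta$ is constant, (7) shows that $K\cap P_n=\emptyset$ for large $n$. Under $(\mathrm{PU}_K)$, (7) shows that the decreasing closed compact sets $K\cap P_n$ have empty intersection, so again one of them is empty. For such an $n$, the triple $(a_n,b_n,s_n+\varepsilon)$ is the required refinement.

(b) Suppose that $(\mathrm S_K)$ holds. Take $\gamma:I\to Y$ for the pair $a,b$ and $\eta=(v-s)/3$. Put

$$I_1=\{i: U_A^{s+\eta}(\gamma(i))\subset U_A^s(a)\},\qquad I_2=\{i: U_A^{s+\eta}(\gamma(i))\subset U_A^s(b)\}.$$

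These sets cover $I$ by (6), and they are nonempty because $a,b\in\gamma(I)$. Since $I$ is connected, one of them meets the closure of the other. By symmetry, let $i\in I_1\cap\overline{I_2}$. Then $(\gamma(i),b,s+2\eta)$ refines $(a,b,s)$.

Suppose that $x\in K\cap U_A^{s+2\eta}(\gamma(i))$. Then $x\in U^{s+\eta}(A)$ and $x\notin U_A^s(b)$, so $f(x,\gamma(j))<s+\eta$ for all $j\in I_2$. Lower semicontinuity gives $f(x,\gamma(i))\le s+\eta$, a contradiction. $\square$

The last lemma is needed only for Theorem 2. It is a routine category argument, for which we claim no novelty. We use two standard facts: every uncountable Polish space contains a Cantor set, and every nonempty compact metric space is a continuous image of the Cantor set. Let $Q=[0,1]^{\mathbf N}$, with the metric $\rho(z,z')=\sum_i2^{-i}|z_i-z_i'|$.

**Lemma 4.** *Let $P$ be a nonempty compact metric space without isolated points. There is a continuous surjection $\pi:P\to Q$ such that $\pi(P\setminus O)\ne Q$ for every nonempty open $O\subset P$.*

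**Proof.** Every nonempty open subset of $P$ contains a Cantor set. By Tietze's theorem, the set $S$ of continuous surjections $P\to Q$ is nonempty. It is complete in the uniform metric. For nonempty open $O$, the set $S_O=\{g\in S:g(P\setminus O)\ne Q\}$ is open in $S$. By Baire's theorem, with $O$ running over a countable base, it suffices to show that $S_O$ is dense.

Let $g\in S$, $p\in O$, $q=g(p)$ and $n\in\mathbf N$. Put

$$W=\{z\in Q:\max_{i\le n}|z_i-q_i|\le1/n\},\qquad\lambda(z)=\max\{0,\,1-n\max_{i\le n}|z_i-q_i|\}.$$

Fix $c\in[0,1]$ with $c\ne q_{n+1}$. Let $h:Q\to Q$ replace the coordinate $z_{n+1}$ by $(1-\lambda(z))z_{n+1}+\lambda(z)c$ and keep the others. Then $h$ is the identity outside $W$, maps $W$ into $W$, and omits the value $q$.

Choose a closed neighbourhood $N\subset O$ of $p$ with $g(N)\subset W$, and a Cantor set $C$ in its interior. Since $W$ is a product of compact intervals, Tietze's theorem gives a continuous map $N\to W$ that agrees with $h\circ g$ on the boundary of $N$ and maps $C$ onto $W$. Extend it by $h\circ g$ to a continuous map $g':P\to Q$.

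The maps $g'$ and $g$ agree off $g^{-1}(W)$, and both map $g^{-1}(W)$ onto $W$. Also $q\notin g'(P\setminus O)$. So $g'\in S_O$, and its distance from $g$ is at most $\operatorname{diam}W\le2/n+2^{-n}$. $\square$

## 3. Main results

**Theorem 1.** *Let $X$ be a nonempty topological space, let $Y$ be a nonempty set, and let $f:X\times Y\to\mathbf R$ satisfy* (T) *and either $(\mathrm{FD}_*)$ or $(\mathrm C_*)$. Suppose that some family $\mathcal K$ of sets admissible for $f$ satisfies* (K1) *and* (K2).

*Then $(*)$ holds, and the supremum on its right-hand side is attained.*

Lemma 3 removes $K$ from one side of a split, but gives no control over which side. We use (K1) to pass from a counterexample to a restricted problem all of whose further restrictions are counterexamples. After that the side no longer matters, and (K2) can be applied.

**Proof.** We must show that $U^v(Y)\neq\emptyset$. Consider finite sequences

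$$F=\big((A_0,E_0),\dots,(A_m,E_m)\big),\qquad(A_0,E_0)=(\emptyset,X),$$

where $A_0\subset\dots\subset A_m$ are finite subsets of $Y$, the sets $E_0\supset\dots\supset E_m$ are closed, and $E_k$ is compact for $k\ge1$. Write $A_F=A_m$ and $E_F=E_m$. Say that $y\in Y$ *obeys $F$ at level $u$* if

$$U_{A_k}^u(y)\subset E_k\quad\text{for }k=0,\dots,m.$$

This property persists when $u$ increases. Let $Y_F$ be the set of those $y$ that obey $F$ at some level below $v$.

We call $F$ a *frame* if $Y_F\ne\emptyset$ and $U_{A_F}^v(y)\ne\emptyset$ for all $y\in Y_F$. In that case $E_F\neq\emptyset$. An *extension* of $F$ is a frame having $F$ as an initial segment, $F$ itself included. A frame $F$ is *solvable* if $U^v(A_F\cup Y_F)\ne\emptyset$. It is *wild* if none of its extensions is solvable.

The sequence $F_0=((\emptyset,X))$ is a frame with $Y_{F_0}=Y$. Our task is to prove that $F_0$ is solvable.

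*Step 1. Splitting an unsolvable frame.* Let $F$ be a frame that is not solvable. By compactness, $U^v(A_F\cup B)=\emptyset$ for some finite $B\subset Y_F$. Take $B$ of least cardinality. Since $F$ is a frame, $B$ contains two distinct elements $a,b$. Put $A=A_F\cup(B\setminus\{a,b\})$. By minimality,

$$U_A^v(y)\neq\emptyset\quad\text{for all }y\in Y_F.\tag{8}$$

By compactness again, we can choose $s\in[r_0,v)$ so large that $(a,b,s)$ is an $A$-split and both $a$ and $b$ obey $F$ at level $s$.

Let $(a',b',s')$ be any refinement of this split. By (3),

$$U_{A_k}^{s'}(a')\cup U_{A_k}^{s'}(b')\subset U_{A_k}^s(a)\cup U_{A_k}^s(b)\subset E_k\quad(k=0,\dots,m).\tag{9}$$

Hence $a',b'\in Y_F$, and the sets $U_A^{s'}(a')$ and $U_A^{s'}(b')$ lie in $E_F$. Append to $F$ either of the pairs

$$\big(A,U_A^{s'}(a')\big),\qquad\big(A,U_A^{s'}(b')\big).\tag{10}$$

The resulting sequence $F'$ is a frame: $Y_{F'}$ contains $a'$ or $b'$, respectively, and (8) applies because $Y_{F'}\subset Y_F$.

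*Step 2. Every unsolvable frame has a proper wild extension.* Keep the notation of Step 1. Let $F_1$ and $F_2$ be the frames obtained by appending $(A,U_A^s(a))$ and $(A,U_A^s(b))$, respectively, to $F$. We claim that one of them is wild.

Otherwise they have solvable extensions $G_1$ and $G_2$. For $i=1,2$ choose

$$p_i\in U^v(A_{G_i}\cup Y_{G_i}),\qquad c_i\in Y_{G_i}.$$

Take $t\in[s,v)$ such that $c_i$ obeys $G_i$ at level $t$ for both $i$. Then $U_A^t(c_1)\subset U_A^s(a)$ and $U_A^t(c_2)\subset U_A^s(b)$, so $(c_1,c_2,t)$ is an $A$-split. By (K1), some admissible set contains $p_1$ and $p_2$. Lemma 3 therefore gives a refinement $(c_1',c_2',t')$ and an index $i$ with

$$p_i\notin U_A^{t'}(c_i').\tag{11}$$

We show that $c_i'$ obeys $G_i$ at level $t'$. For the pairs belonging to $F$ this follows as in (9), since both $c_1$ and $c_2$ obey $F$ at level $t$. Every later pair $(A',E')$ of $G_i$ has $A'\supset A$, so (4) gives

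$$U_{A'}^{t'}(c_i')=U^{t'}(A')\cap U_A^{t'}(c_i')\subset U^t(A')\cap U_A^t(c_i)=U_{A'}^t(c_i)\subset E'.$$

Thus $c_i'\in Y_{G_i}$. As $A\subset A_{G_i}$, the choice of $p_i$ gives $p_i\in U_A^v(c_i')$. This contradicts (11) and proves the claim.

*Step 3. Conclusion.* Suppose that $F_0$ is not solvable. By Step 2,

$$\mathcal E=\{E_F:F\text{ is a wild frame},\ F\ne F_0\}$$

is a nonempty family of nonempty closed compact sets. Let $F$ be wild and let $K\in\mathcal K$. Since $F$ is not solvable, Step 1 applies to it. By Lemma 3, the refinement there can be chosen so that one of the two level sets in (10) misses $K$. We obtain an extension $F'$ of $F$ with $E_{F'}\subset E_F\setminus K$. Every extension of a wild frame is wild, so $E_{F'}\in\mathcal E$.

This holds for all $E_F\in\mathcal E$ and all $K\in\mathcal K$, contrary to Lemma 1. $\square$

**Corollary 1.** *Assume* (T) *and either $(\mathrm{FD}_*)$ or $(\mathrm C_*)$. If every compact subset of $X$ is contained in an admissible set, then $(*)$ holds.*

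**Proof.** The family of all admissible sets satisfies (K1) and (K2). $\square$

Under (CLU), every compact set is admissible. Under $(\mathrm S^*)$, with each $f(x,\cdot)$ lsc on intervals, $X$ satisfies $(\mathrm S_X)$. So Corollary 1 contains Theorems 1 and 2 of [7].

**Corollary 2.** *Assume* (T) *and either $(\mathrm{FD}_*)$ or $(\mathrm C_*)$. Suppose that every two-point subset of $X$ is admissible, and that one of the following holds:*

(i) *every point of $X$ has an admissible neighbourhood;*

(ii) *$X$ is a countable union of admissible sets.*

*Then $(*)$ holds.*

**Proof.** In either case each compact set is covered by countably many admissible sets. $\square$

The next corollary allows a different mean at each point, with no uniformity or measurability in that point.

**Corollary 3.** *Assume* (T) *and either $(\mathrm{FD}_*)$ or $(\mathrm C_*)$. For each $x\in X$ let $\psi_x:\mathbf R^2\to\mathbf R$ be continuous and nondecreasing in each variable, with $\psi_x(s,t)<\max\{s,t\}$ for $s\neq t$. Suppose that for all $y_1,y_2\in Y$ there is $y_0\in Y$ with*

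$$f(x,y_0)\le\psi_x\big(f(x,y_1),f(x,y_2)\big)\quad\text{for all }x\in X.$$

*Then $(*)$ holds.*

**Proof.** By continuity, $\psi_x(s,t)\le\max\{s,t\}$ everywhere. So $(\mathrm{PU}_X)$ holds with

$$\delta(x)=\min_{|s|\le1/\varepsilon}\big(s-\max\{\psi_x(s,s-\varepsilon),\psi_x(s-\varepsilon,s)\}\big)>0.$$

Take $\mathcal K=\{X\}$ in Theorem 1. $\square$

In the following examples $X=[-1,1]$ and $K_n=\{0\}\cup\{x\in X:|x|\ge1/n\}$. The family $\{K_n\}$ satisfies (K1) and (K2). The first two examples separate our hypotheses from those of [7].

**Example 1.** Let $Y$ be the set of rationals. Put $\varphi(u)=u$ for $u\le1$ and $\varphi(u)=\sqrt u$ for $u\ge1$, and let

$$f(x,y)=|x|\,\varphi(y\operatorname{sgn}x).$$

Each $f(\cdot,y)$ is continuous, and it is concave because $\varphi(y)+\varphi(-y)\le0$. For $x\ne0$, the function $f(x,\cdot)$ extends to a homeomorphism $\theta_x$ of $\mathbf R$. Corollary 3 applies with $y_0=(y_1+y_2)/2$, with $\psi_0$ the arithmetic mean, and with

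$$\psi_x(s,t)=\theta_x\Big(\tfrac12\theta_x^{-1}(s)+\tfrac12\theta_x^{-1}(t)\Big)\qquad(x\neq0).$$

However, (CLU) fails. For $y_1=n$ and $y_2=-n$, the two values of $f$ at each of the points $x=\pm1/n$ are $n^{-1/2}$ and $-1$. Every $y_0$ has $f(x,y_0)\ge0$ at one of these points. So (1) with $\varepsilon=1$ and $K=X$ would require $\delta\le n^{-1/2}$ for all $n$.

**Example 2.** Let $Y=\{\pm1/m:m\in\mathbf N\}$, and let $f(\cdot,y)$ be the indicator function of the closed interval with endpoints $0$ and $y$. Then (T) holds, and $(\mathrm D_*)$ holds with $x_0=0$. The function $f$ is $\{K_n\}$-locally upward with $\delta=1$: take $y_0$ of the same sign as $y_1$, with $|y_0|<\min\{|y_1|,1/n\}$. So Theorem 1 applies.

Here $X$ itself is not admissible. Take $y_1=1$, $y_2=-1$ and any $y_0$. At $x=y_0$ the values $f(x,y_1)$ and $f(x,y_2)$ are $0$ and $1$ in some order, while $f(x,y_0)=1$. This excludes $(\mathrm U_X)$ and $(\mathrm{PU}_X)$, and $f$ is not even weakly upward in the sense of [2, 7]. If all the functions $f(x,\gamma(\cdot))$ are lsc, then $\{\gamma>0\}$ and $\{\gamma<0\}$ are open. This excludes $(\mathrm S_X)$.

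**Example 3.** Inequality (2) cannot also be restricted to $K$. Let $Y=(0,1]\times\mathbf N$ and $f(x,(p,m))=1-m|x-p|$. This function is continuous and concave in $x$. Given $y_1$ and $n$, the point $y_0=(1/(2n),m)$ with $m$ large satisfies $f(\cdot,y_0)\le f(\cdot,y_1)-1$ on $K_n$. Yet the two sides of $(*)$ are $1$ and $-\infty$.

We now show that the covering conditions are exact for families of closed sets.

**Theorem 2.** *Let $X$ be an uncountable metric space whose closed balls are compact, and let $\mathcal K$ be a nonempty family of closed subsets of $X$. The following are equivalent.*

(i) *Any two points of $X$ lie in a common member of $\mathcal K$, and countably many members of $\mathcal K$ cover $X$.*

(ii) *$\mathcal K$ satisfies* (K1) *and* (K2).

(iii) *$(*)$ holds for every nonempty set $Y$ and every $f:X\times Y\to\mathbf R$ that satisfies* (T) *and $(\mathrm{FD}_*)$ and for which all members of $\mathcal K$ are admissible.*

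(iv) *$(*)$ holds for every nonempty set $Y$ and every $f:X\times Y\to\mathbf R$ that is weakly downward on $X$, is $\mathcal K$-locally upward on $Y$, and has all its level sets $U^r(y)$ compact.*

**Proof.** The implication (i)$\Rightarrow$(ii) is clear, and (ii)$\Rightarrow$(iii) follows from Theorem 1. Since $(*)$ is trivial when $v=-\infty$, (iii) implies (iv). It remains to construct a counterexample to (iv) when (i) fails.

(a) Suppose that (K1) fails. Then there are distinct points $p,q$ that lie in no common member of $\mathcal K$. Choose a Cantor set $C\subset X\setminus\{p,q\}$, and put $P=C\cup\{p,q\}$ and $w(x)=\operatorname{dist}(x,P)$. By Tietze's theorem there is a continuous $\pi:X\to[0,1]$ with $\pi(p)=0$, $\pi(q)=1$ and $\pi(C)=[0,1]$. Let $Y$ consist of distinct symbols $a_n,b_n$ $(n\ge1)$, and define

$$f(p,a_n)=1,\qquad f(x,a_n)=-n\big(1+\pi(x)+w(x)\big)\quad(x\ne p),$$

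$$f(q,b_n)=1,\qquad f(x,b_n)=-n\big(2-\pi(x)+w(x)\big)\quad(x\ne q).$$

All level sets are closed and bounded, hence compact. The two sides of $(*)$ are $1$ and $-\infty$.

To verify $(\mathrm D_*)$, let $x_1,x_2\in X$ and $\tau=(\pi(x_1)+\pi(x_2))/2$. Choose $x_0\in P$ with $\pi(x_0)=\tau$, taking $x_0=p$ if $\tau=0$ and $x_0=q$ if $\tau=1$. If $\pi(x_1)=\pi(x_2)$, then $f(x_0,\cdot)\ge\max\{f(x_1,\cdot),f(x_2,\cdot)\}$. If, say, $\pi(x_1)<\pi(x_2)$, then $f(x_0,a_n)>f(x_2,a_n)$ and $f(x_0,b_n)>f(x_1,b_n)$ for all $n$. In both cases $x_0$ is as required.

We verify $(\mathcal K\mathrm U)$ with $\delta=\min\{\varepsilon,1\}$. For a pair $a_n,a_m$, or a pair $b_n,b_m$, let $y_0$ be the element with the larger index. Then $f(\cdot,y_0)$ is the minimum of the two functions, which suffices. For a pair $a_n,b_m$ and a set $K\in\mathcal K$ with $p\notin K$, take $y_0=a_{n+1}$. Then $f(\cdot,y_0)\le f(\cdot,a_n)$ on $X$ and $f(\cdot,y_0)\le f(\cdot,a_n)-1$ on $K$. If $p\in K$, then $q\notin K$, and $y_0=b_{m+1}$ works in the same way. Thus (iv) fails.

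(b) Suppose that (K1) holds but no countable subfamily of $\mathcal K$ covers $X$. Then some closed ball $C$ is not covered by a countable subfamily. Let $G$ be the union of all relatively open subsets of $C$ that are covered by countable subfamilies. By the Lindelöf property, $G$ is itself so covered. Hence $P=C\setminus G$ is nonempty and compact.

For each $K\in\mathcal K$, the closed set $K\cap P$ is nowhere dense in $P$. Indeed, if $V$ is open in $C$ and $V\cap P\subset K$, then $V\subset G\cup K$, and therefore $V\subset G$. Since $\mathcal K$ covers $X$, it follows that $P$ has no isolated points.

Take $\pi:P\to Q$ from Lemma 4 and extend it continuously to a map $X\to Q$. Put $w(x)=\operatorname{dist}(x,P)$. Let $Y$ be the set of pairs $(g,c)$, where $c\ge1$ and $g:Q\to\mathbf R$ is continuous and concave with $\max g>1$. Define

$$f(x,(g,c))=g(\pi(x))-c\,w(x).$$

Each $f(\cdot,y)$ is continuous and has compact level sets. Given $x_1,x_2\in X$, choose $x_0\in P$ with $\pi(x_0)=(\pi(x_1)+\pi(x_2))/2$. Then

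$$f(x_0,y)\ge\tfrac12f(x_1,y)+\tfrac12f(x_2,y)\quad\text{for all }y\in Y,$$

so $(\mathrm D_*)$ holds. Since $\pi(P)=Q$, we have $v\ge1$. On the other hand, for any $x\in X$ and any $z\in Q$ with $z\ne\pi(x)$, the pairs $(2-m\rho(\cdot,z),1)$, $m\in\mathbf N$, belong to $Y$. They show that $\inf_Yf(x,y)=-\infty$. Hence $(*)$ fails.

Finally, we verify $(\mathcal K\mathrm U)$ with $\delta=1$. Let $y_1=(g,c)\in Y$ and $K\in\mathcal K$. The set

$$O=\{x\in P:g(\pi(x))>1\}\setminus K$$

is nonempty and open in $P$. Choose $z\in Q\setminus\pi(P\setminus O)$. Then $z\in\pi(O)$, so $g(z)>1$. Also $z\notin\pi(K\cap P)$, so the nonnegative continuous function

$$\phi(x)=\rho(\pi(x),z)+w(x)$$

is positive on $K$. As $K\cap\{w\le1\}$ is compact, there is $m\in\mathbf N$ with $m\phi\ge1$ on $K$.

Put $y_0=(g-m\rho(\cdot,z),\,c+m)$. Its first component is concave and exceeds $1$ at $z$, so $y_0\in Y$. Moreover,

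$$f(\cdot,y_0)=f(\cdot,y_1)-m\phi .$$

This function is at most $f(\cdot,y_1)$ on $X$ and at most $f(\cdot,y_1)-1$ on $K$. So $y_0$ serves for the pair $y_1,y_2$, whatever $y_2$ is. Thus (iv) fails. $\square$

**Corollary 4.** *Theorem 1 of* [7] *becomes false, already for $X=[0,1]$, if the compact sets in* (CLU) *are replaced by the finite sets, by the countable compact sets, or by the nowhere dense compact sets.*

**Proof.** By Baire's theorem, none of these families has a countable subfamily covering $[0,1]$. Apply Theorem 2. $\square$

## References

[1] M. Bachir, Some new minimax theorems for generalized convexity, *J. Convex Anal.*, **33** (2026), 111–130.

[2] A. Domokos, A minimax theorem, *Annales Univ. Sci. Budapest*, **37** (1994), 157–163.

[3] G. H. Greco and C. D. Horvath, A topological minimax theorem, *J. Optim. Theory Appl.*, **113** (2002), 513–536.

[4] J. Kindler, On a minimax theorem of Terkelsen's, *Arch. Math.*, **55** (1990), 573–583.

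[5] J. Kindler, Domokos' minimax theorem for usc-lsc functions, as cited in [7].

[6] H. König, A general minimax theorem based on connectedness, *Arch. Math.*, **59** (1992), 55–64.

[7] Bor-Luh Lin and Cao-Zong Cheng, Some topological and mixed minimax theorems, *Acta Math. Hungar.*, **90** (2001), 109–118.

[8] W. Oettli and D. Schläger, *A unifying minimax theorem* (1998).

[9] S. Simons, On Terkelsen's minimax theorem, *Bull. Inst. Math. Acad. Sinica*, **18** (1990), 35–39.

[10] S. Simons, An upward-downward minimax theorem, *Arch. Math.*, **55** (1990), 275–279.

[11] S. Simons, A flexible minimax theorem, *Acta Math. Hungar.*, **63** (1994), 119–132.

[12] S. Simons, Minimax theorems and their proofs, in: *Minimax and Applications*, D.-Z. Du and P. M. Pardalos, Eds., Kluwer (1995), pp. 1–23.

[13] L. L. Stachó, Minimax theorems beyond topological vector spaces, *Acta Sci. Math. (Szeged)*, **42** (1980), 157–164.

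[14] A. Stefanescu, Alternative and minimax theorems beyond vector spaces, *J. Math. Anal. Appl.*, **264** (2001), 450–464.

[15] R. Telgársky, Spaces defined by topological games, *Fund. Math.*, **88** (1975), 193–223.

[16] F. Terkelsen, Some minimax theorems, *Math. Scand.*, **31** (1972), 405–413.
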